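\documentclass[number,preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{frontmatter}

\title{Sharp Comparison of Nearest Neighbor Instability Across $\ell_p$ Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\vec Y_1,\ldots,\vec Y_n$ be random points in $[0,1]^d$. Let the contrast $\Delta_p$ be the expected gap between the largest and smallest values of $\|\vec Y_i-\vec q\|_p^p/d$, maximized over query points $\vec q\in[0,1]^d$. We determine how much contrast can be gained, uniformly in $d$ and $n$, by changing the exponent from $p$ to $r$. (i) If $p$ is not an even integer, then $\Delta_r\le C_{p,r}\Delta_p^{\theta}$, and the best exponent is $\theta=\min\{1,\,r/p,\,(p+1)/(2p)\}$, apart from three explicit families of pairs for which we also find the sharp bound. If $p$ is even, such a bound exists only for smaller even $r$. (ii) For i.i.d.\ data whose p.d.f.\ has support $[0,1]^d$ and is at most exponential in $d$, and for any dataset size, the set of exponents at which all queries are asymptotically unstable is $\emptyset$, $\{2,4,\ldots,2k\}$ or $(0,\infty)$. Each case occurs, and we give a necessary and sufficient condition for the last.
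\end{abstract}

\end{frontmatter}

\section{Introduction}

A nearest neighbor query is {\em unstable}, in the terminology of Beyer {\em et al.} \cite{BGRS}, when the farthest data point is hardly farther from it than the nearest. A much debated remedy is to change the exponent of the $\ell_p$ distance \cite{AHK,MAG,TGMG}. Giannella \cite{G} found a broad class of distributions on which this remedy cannot work. If a density on $[0,1]^d$ and the dataset size are both sub-exponential in $d$, then every query point in the cube is unstable, whatever the value of $p>0$.

That hypothesis does not mention $p$, and we ask whether this is an accident. Suppose we know only that every query in the cube has small contrast in $\ell_p$. How large can the contrast be in $\ell_r$? We answer this for every pair $(p,r)$, up to constant factors. The answer depends on whether the exponents are even integers, and for $p>1$ it contains a term caused by the boundary of the cube. Sub-section \ref{sec:contributions} states the results and sub-section \ref{sec:related} compares them with earlier work.

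\subsection{Notations and Definitions}

A dataset consists of $n\ge2$ random vectors $\vec Y_1,\ldots,\vec Y_n$ in $[0,1]^d$. Unless we say otherwise, $n=n(d)$ and the vectors are i.i.d.\ with a p.d.f.\ $f_d$ whose support is $[0,1]^d$. The attributes of a vector may be dependent. We call $\{f_d\}$ {\em exponentially bounded} if $\sup f_d\le L^d$ for a constant $L$, and we call $n(.)$ {\em sub-exponential} if $\log n(d)=o(d)$.

For $p>0$, let $\|\vec z\|_p=(\sum_j|z_j|^p)^{1/p}$. Write $D_{\max}$ and $D_{\min}$ for the largest and smallest of the distances $\|\vec Y_i-\vec q\|_p$. Following \cite{G}, $\{f_d\}$ and $n(.)$ {\em admit instability} in $\ell_p$ if $\Pr[D_{\max}\le(1+\epsilon)D_{\min}]\to1$ for every $\epsilon>0$ and every sequence of queries $\vec q^{\,d}\in[0,1]^d$. Let $\mathcal S$ be the set of all $p$ for which this holds. The $\ell_p$ {\em contrast} is
\[
\Delta_p=\sup_{\vec q\in[0,1]^d}\frac1d\,E\left[D_{\max}^p-D_{\min}^p\right]\in[0,1].
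\]
For exponentially bounded densities, $\Delta_p$ agrees with $\sup_{\vec q}E[1-D_{\min}/D_{\max}]$ up to constant factors and an exponentially small error; see (\ref{eq:relative}).

Throughout, {\em even} means belonging to $\{2,4,6,\ldots\}$. An ordered pair $(p,r)$ of distinct positive numbers is {\em comparable} if $p$ is not even, or if both are even and $r<p$. For a comparable pair, define
\[
\theta=
\begin{cases}
1 & \text{if $p$ and $r$ are even},\\
\min\{1,\frac{p+1}{2p}\} & \text{if $p$ is not even and $r$ is even},\\
\frac rp & \text{if $p$ is not even and $p-r$ is even},\\
\min\{1,\frac rp,\frac{p+1}{2p}\} & \text{otherwise},
\end{cases}
\]
and
\[
\omega(t)=
\begin{cases}
t^{\theta}\,(2+\log\frac1t) & \text{if $r=\frac{p+1}2$ and $r$ is a non-integer greater than $1$},\\
t^\theta & \text{otherwise},
\end{cases}
\]
with $\omega(0)=0$. The function $\omega$ is increasing and concave on $[0,1]$ (in the logarithmic case $1/2<\theta<1$). Constants implied by $\lesssim$, $\gtrsim$ and $O(.)$ depend only on $p$ and $r$, and on $L$ when a bound $L^d$ is imposed.

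\subsection{Our Contributions}
\label{sec:contributions}

The main result is that $\omega$ is the exact rate at which contrast transfers from one exponent to another.

\begin{theorem}\label{thm:main}
Let $p\neq r$ be positive.
\begin{enumerate}
\item[(i)] If $(p,r)$ is comparable, then $\Delta_r\lesssim\omega(\Delta_p)$ for all $d$, all $n$ and all random datasets in $[0,1]^d$. Neither independence nor a density is required.
\item[(ii)] If $(p,r)$ is comparable, then for every small enough $t>0$ there is a sequence $\{f_d\}$ such that $\Delta_p\le t$ and $\Delta_r\gtrsim\omega(t)$ for every sub-exponential $n(.)$ and all large $d$. Given $L>1$, one can also have $\sup f_d\le L^d$ if the lower bound is weakened to $\omega(t)/\log(1/t)$.
\item[(iii)] If $(p,r)$ is not comparable, there is a sequence $\{f_d\}$ such that $\Delta_p\to0$ and $\liminf\Delta_r>0$ for every sub-exponential $n(.)$.
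\end{enumerate}
\end{theorem}

For example, a fractional exponent $r<1$ can raise a Manhattan contrast of $t$ to order $t^r$, and no further. An $\ell_3$ contrast of $t$ allows a Euclidean contrast of order $t^{2/3}$. An $\ell_7$ contrast of $t$ allows order $t^{5/7}$ in $\ell_5$, but order $t^{4/7}$ in $\ell_r$ for every other $r$ near $5$. The rule of thumb that raising the exponent cannot improve the contrast, in the form $\Delta_r\lesssim\Delta_p$ for $r>p$, is valid exactly when $p\le1$.

Theorem \ref{thm:main} leads to a classification of the unstable exponents.

\begin{theorem}\label{thm:sets}
Let $\{f_d\}$ be exponentially bounded and let $n(.)\ge2$ be arbitrary. Then $\mathcal S$ is $\emptyset$, or $\{2,4,\ldots,2k\}$ for some $k\ge1$, or $(0,\infty)$. For every $L>1$ and every sub-exponential $n(.)$, each of these sets arises from some sequence with $\sup f_d\le L^d$.
\end{theorem}

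So the sub-exponential density bound of \cite{G} marks the point at which the exponent begins to matter.

The case $\mathcal S=(0,\infty)$ can be recognized without reference to queries. A p.d.f.\ $g\le nf_d$ describes a sub-population making up a fraction $1/n$ of the data. Let $g^{(j)}$ be its $j$-th marginal, let $W_1$ be the Wasserstein distance on the line, and put
\[
\Lambda_d=\sup_{g\le n(d)f_d}\ \frac1d\sum_{j=1}^dW_1\big(g^{(j)},f_d^{(j)}\big).
\]

\begin{theorem}\label{thm:criterion}
Let $\{f_d\}$ be exponentially bounded, let $n(.)\ge2$ be arbitrary, and suppose $p$ is not even. Then instability is admitted in $\ell_p$ if and only if $\Lambda_d\to0$.
\end{theorem}

All three theorems concern fixed exponents and queries ranging over the whole cube. We make no claim about a single prescribed query.

\subsection{Related Work}
\label{sec:related}

Beyer {\em et al.} \cite{BGRS} showed that vanishing relative variance implies instability when $n(.)$ is constant. Converses are due to Hsu and Chen \cite{HC} and to Durrant and Kab\'an \cite{DK}. Pestov \cite{P} and Giannella \cite{G} gave sufficient conditions that let $n(.)$ grow sub-exponentially. These results treat one distance at a time.

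Aggarwal {\em et al.} \cite{AHK} compared exponents and recommended small ones. Fran\c{c}ois {\em et al.} \cite{FWV} showed that the ranking depends on the distribution, and Biau and Mason \cite{BM} obtained precise asymptotics for i.i.d.\ attributes. Mirkes {\em et al.} \cite{MAG} observed experimentally that the contrast of uniform data decreases with $p$, but behaves in qualitatively the same way for all $p$. The closest recent work is that of Tyukin {\em et al.} \cite{TGMG}. For a broad class of distributions with i.i.d.\ attributes, they prove concentration bounds that are uniform in $p$. They also show that an atom at zero lets an exponent shrinking with $d$ avoid concentration.

These papers start from a data model and work out the behavior of each exponent. Theorem \ref{thm:main} instead bounds one contrast by another, for arbitrary dependence and arbitrary dataset size. We know of no earlier inequality of this kind, and no earlier appearance of the hierarchy of even exponents in this literature. Unlike those of \cite{TGMG}, our constants are not uniform in the exponents.

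Several ideas in the proofs are classical. Plotkin \cite{Pl} and Rudin \cite{R} discovered the special role of even exponents: for other $p$, the integrals $\int|x-y|^p\,d\sigma(y)$, known for all $x$, determine $\sigma$. For $p<2$, uniqueness statements of this type also follow from the energy distance \cite{SR}, whose $p=1$ identity we use for Theorem \ref{thm:criterion}. We need a sharp quantitative version in which $x$ is confined to the interval carrying $\sigma$. To get it, we adapt Carleman's complex-variable treatment of Abel's equation \cite{C}. Our extremal examples come from analytic continuation in $p$ of the equilibrium density of P\'olya and Szeg\H{o} \cite{PS}.

\section{Comparison Results}
\label{sec:comparison}

We reduce Theorem \ref{thm:main} to two statements in one dimension. For a compactly supported signed measure (or distribution) $\sigma$ on the line, let
\[
K_p\sigma(x)=\int|x-y|^p\,d\sigma(y).
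\]
We identify a function with the measure having it as density. For $\sigma$ on $[0,1]$, put
\[
s_p(\sigma)=\max_{[0,1]}|K_p\sigma|,\qquad
v_p(\sigma)=\tfrac12\Big(\max_{[0,1]}K_p\sigma-\min_{[0,1]}K_p\sigma\Big).
\]
The following two propositions are proved in the appendix. In both, $(p,r)$ is comparable.

\begin{proposition}\label{prop:upper}
If $\sigma$ is a difference of two probability measures on $[0,1]$, then $s_r(\sigma)\lesssim\omega(v_p(\sigma))$.
\end{proposition}

\begin{proposition}\label{prop:lower}
For every small enough $t>0$, there is a function $\sigma$ on $[0,1]$ with $\int\sigma=0$, $\int|\sigma|\le1$, $\sup|\sigma|\le t^{-1/p}$, $s_p(\sigma)\le t/2$ and $s_r(\sigma)\gtrsim\omega(t)$.
\end{proposition}

\paragraph{Proof of Theorem \ref{thm:main}(i)}
Let $I,J\in\{1,\ldots,n\}$ be any random indices, possibly depending on the dataset. Let $\sigma_j$ be the law of the $j$-th attribute of $\vec Y_I$ minus the law of the $j$-th attribute of $\vec Y_J$. For every $\vec q\in[0,1]^d$,
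\[
\frac1d\sum_{j=1}^dK_p\sigma_j(q_j)=\frac1dE\left[\|\vec Y_I-\vec q\|_p^p-\|\vec Y_J-\vec q\|_p^p\right]\in[-\Delta_p,\Delta_p].
\]
The coordinates of $\vec q$ can be chosen separately. Choose each $q_j$ to maximize $K_p\sigma_j$, then choose each to minimize it, and subtract. This gives
\begin{equation}\label{eq:select}
\frac1d\sum_{j=1}^dv_p(\sigma_j)\le\Delta_p .
\end{equation}
Now fix a query $\vec q$, and let $I$ and $J$ index its farthest and nearest neighbors in $\ell_r$. By Proposition \ref{prop:upper}, Jensen's inequality and (\ref{eq:select}),
\[
\frac1dE\left[\|\vec Y_I-\vec q\|_r^r-\|\vec Y_J-\vec q\|_r^r\right]
=\frac1d\sum_{j=1}^dK_r\sigma_j(q_j)
\lesssim\frac1d\sum_{j=1}^d\omega(v_p(\sigma_j))\le\omega(\Delta_p).
\]
Taking the supremum over $\vec q$ proves (i).

\paragraph{Proof of Theorem \ref{thm:main}(ii)}
Let $\sigma$ be a bounded function on $[0,1]$ with $\int\sigma=0$ and $\int|\sigma|\le1$. Then
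\[
g_\pm=\max\{\pm\sigma,0\}+1-\tfrac12\textstyle\int|\sigma|
\]
are strictly positive densities with $g_+-g_-=\sigma$. Given $0<\alpha\le1$, generate each data point as follows. Pick a fair sign, draw the first $\lfloor\alpha d\rfloor$ attributes independently from the corresponding $g_\pm$, and draw the others independently and uniformly. The resulting $f_d$ has support $[0,1]^d$ and satisfies
\begin{equation}\label{eq:sup}
\sup f_d\le(1+\sup|\sigma|)^{\alpha d}.
\end{equation}

Conditionally on the signs, each $\|\vec Y_i-\vec q\|_p^p/d$ is an average of $d$ independent variables in $[0,1]$. By Hoeffding's lemma \cite{H}, the largest of the $n$ deviations from the conditional means has expectation at most $\sqrt{\log(2n)/(2d)}$. The two possible conditional means differ by $d^{-1}\sum_{j\le\alpha d}K_p\sigma(q_j)$, and both signs occur with probability $1-2^{1-n}\ge1/2$. So, for sub-exponential $n(.)$ and every exponent $p$,
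\begin{equation}\label{eq:mixture}
\Delta_p=\alpha\big(1-2^{1-n(d)}\big)s_p(\sigma)+o(1)\qquad(d\to\infty).
\end{equation}
Take $\sigma$ from Proposition \ref{prop:lower}. The choice $\alpha=1$ gives the first claim of (ii). For small $t$, the choice $\alpha=\log L/\log(1+t^{-1/p})$ gives the second.

\paragraph{Proof of Theorem \ref{thm:main}(iii)}
For $k\ge0$, let $\sigma$ be a small non-zero multiple of the Legendre polynomial of degree $2k+1$ on $[0,1]$. Its moments of orders $0,\ldots,2k$ vanish and its next moment does not. Hence $s_r(\sigma)=0$ for even $r\le2k$, while $s_{2k+2}(\sigma)>0$. For every other $r$, the pair $(r,2k+2)$ is comparable, so Proposition \ref{prop:upper} forces $s_r(\sigma)>0$. By (\ref{eq:mixture}) with $\alpha=1$,
\begin{equation}\label{eq:legendre}
\Delta_r\to0\ \text{ for even } r\le2k,\qquad\liminf\Delta_r>0\ \text{ for all other } r>0.
\end{equation}
Taking $2k=p$ proves (iii).

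\section{Instability Results}

Assume now that $\sup f_d\le L^d$. We first relate instability to contrast. For $c>0$ and any $\vec q$, Markov's inequality gives
\[
\Pr\left[\|\vec Y_1-\vec q\|_p^p\le cd\right]\le e^dE\,e^{-\|\vec Y_1-\vec q\|_p^p/c}\le\Big(eL\int_{\mathbb R}e^{-|y|^p/c}dy\Big)^d.
\]
This is at most $2^{-d}$ for a small $c=c(p,L)$. Thus $D_{\max}^p/d$ is always at most $1$, and it exceeds $c$ with probability at least $1-2^{-d}$. The ratio $(1-x^p)/(1-x)$ lies between two positive constants for $0\le x<1$, so
\begin{equation}\label{eq:relative}
\Delta_p\lesssim\sup_{\vec q\in[0,1]^d}E\left[1-D_{\min}/D_{\max}\right]\lesssim\Delta_p+2^{-d}.
\end{equation}
In particular, $p\in\mathcal S$ if and only if $\Delta_p\to0$.

\paragraph{Proof of Theorem \ref{thm:sets}}
By Theorem \ref{thm:main}(i), if $\mathcal S$ contains a number that is not even, then $\mathcal S=(0,\infty)$. If it contains an even number, then it contains all smaller even numbers. It remains to exclude $\mathcal S=\{2,4,6,\ldots\}$. Given $\delta>0$, choose a polynomial $\sum_{k=0}^Nc_kx^{2k}$ within $\delta$ of $|x|$ on $[-1,1]$. Then
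\[
\Delta_1\le2\delta+\sum_{k=1}^N|c_k|\Delta_{2k}.
\]
So if $\mathcal S$ contains all even numbers, it also contains $1$.

The sets $\emptyset$ and $\{2,\ldots,2k\}$ are realized by (\ref{eq:legendre}). By (\ref{eq:sup}), scaling $\sigma$ so that $\sup|\sigma|\le L-1$ ensures $\sup f_d\le L^d$. The set $(0,\infty)$ is realized by $\sigma=0$.

\paragraph{Proof of Theorem \ref{thm:criterion}}
By Theorem \ref{thm:sets} we may take $p=1$, and it suffices to prove
\[
\Lambda_d^2/4\le\Delta_1\le2\Lambda_d .
\]
For any random index $I$, the vector $\vec Y_I$ has a density at most $nf_d$. Apply this to the farthest and nearest neighbors of a query. Since $y\mapsto|y-q_j|$ is $1$-Lipschitz, the right inequality follows.

For the left inequality, let $g\le nf_d$ be a p.d.f. Accept each $\vec Y_i$ with $i<n$ independently with probability $g(\vec Y_i)/(nf_d(\vec Y_i))$. Let $I$ be the first accepted index, or $n$ if there is none, and let $J=n$. The measures in (\ref{eq:select}) are then
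\[
\sigma_j=\kappa\big(g^{(j)}-f_d^{(j)}\big),\qquad\kappa=1-(1-1/n)^{n-1}\ge1/2 .
\]
Put $\Phi_j(x)=\sigma_j([0,x])$, so that $(K_1\sigma_j)'=2\Phi_j$. Integrating by parts,
\[
\kappa^2W_1\big(g^{(j)},f_d^{(j)}\big)^2=\Big(\int_0^1|\Phi_j|\Big)^2\le\int_0^1\Phi_j^2=-\frac12\int K_1\sigma_j\,d\sigma_j\le v_1(\sigma_j).
\]
The last step holds because $\sigma_j$ has mass zero and total variation at most $2$. Averaging over $j$, and using the Cauchy--Schwarz inequality and (\ref{eq:select}), completes the proof.

\section{Density Bound Assumption}

Under the stronger density bound of \cite{G}, Theorem \ref{thm:criterion} returns the sufficient condition of that paper. Indeed, if $\sup f_d\le\beta(d)$, then every p.d.f.\ $g\le nf_d$ has relative entropy at most $\log(n\beta)$ with respect to the uniform distribution. The relative entropies of its marginals sum to no more than this, and Pinsker's inequality gives $\Lambda_d\le\sqrt{2\log(n\beta)/d}$.

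In the other direction, the density bound cannot simply be removed from Theorem \ref{thm:sets}, because without it the distances themselves may be $o(d^{1/p})$. Fix $s>0$ and $n=2$. Take independent attributes, the first uniform on $[0,1]$ and the others uniform on $[0,d^{-1/s}]$. For $p<s$, the mean of $\|\vec Y_1-\vec q\|_p^p$ tends to infinity uniformly in $\vec q$, and its variance is at most its mean. So every query is unstable. For $p\ge s$ and $\vec q=\vec0$, the contribution of the last $d-1$ attributes tends in probability to a constant, and the first attribute prevents instability. Mixing in the uniform distribution with weight $1/d$ gives full support and $\mathcal S=(0,s)$.

\appendix

\section{Proofs of the One-Dimensional Propositions}

We work on $[-1,1]$ instead of $[0,1]$. The affine change of variable multiplies $K_p\sigma$ and $K_r\sigma$ by constants. Put
\[
a=\frac{p+1}2,\qquad b=\max\Big\{0,\frac{p-1}2\Big\},\qquad m=p-b=\min\{p,a\}.
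\]
Fix a smooth symmetric function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-2,2]$ and supported in $[-4,4]$. We use three standard facts about distributions \cite{GS}.
\begin{enumerate}
\item[(F1)] Away from the origin, the Fourier transform of $|x|^p$ is $c_p|\xi|^{-p-1}$, where $c_p=-2\Gamma(p+1)\sin(\pi p/2)$. This constant is non-zero unless $p$ is even.
\item[(F2)] For a Schwartz function $\psi$, the inverse transform of $|\xi|^{p+1}\hat\psi(\xi)$ is the convolution of $\psi$ with a homogeneous distribution of degree $-p-2$. It is therefore bounded by $C_\psi(1+|x|)^{-p-2}$.
\item[(F3)] The family $x_+^\lambda/\Gamma(\lambda+1)$ extends to an entire family of distributions, each homogeneous of degree $\lambda$.
\end{enumerate}

\subsection{Proof of Proposition \ref{prop:upper}}

If $p$ is even, then $K_p\sigma$ is a polynomial. Its non-constant coefficients are fixed non-zero multiples of the moments of $\sigma$ of orders less than $p$. These moments are therefore $O(v_p(\sigma))$, and so is $s_r(\sigma)$ for even $r<p$.

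From now on $p$ is not even. Let $u=K_p\sigma$, and take any $0<h\le1/4$ with $v_p(\sigma)\le(4h)^p$. Then the oscillation of $u$ on $[-1,1]$ is $O(h^p)$. We will show that
\begin{equation}\label{eq:goal}
|K_r\sigma(x)|\lesssim\omega(h^p)\qquad(|x|\le1).
\end{equation}
The proposition follows by taking $h=v_p(\sigma)^{1/p}/4$, or by letting $h\to0$ if $v_p(\sigma)=0$.

\paragraph{Step 1: a local estimate}
Fix an integer $N>p$ and a point $x\in[-1,1]$. Let $\sigma_x$ be the restriction of $\sigma$ to $\{y:|y-x|\ge4h\}$, and let $F=K_p\sigma_x$. On $[x-2h,x+2h]$ we have $|u-F|\lesssim h^p$ and $|F^{(N)}|\lesssim h^{p-N}$. At least one half of this interval lies in $[-1,1]$. On that half, the Taylor polynomial of $F$ at $x$ of degree $N-1$ therefore has oscillation $O(h^p)$. Rescaling by $h$, and using the equivalence of norms on polynomials of degree less than $N$, we get
\begin{equation}\label{eq:local}
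|F^{(j)}(x)|\lesssim h^{p-j}\qquad(1\le j<N).
\end{equation}
If $p-r$ is even, then $K_r\sigma_x(x)$ is a constant multiple of $F^{(p-r)}(x)$, and $K_r(\sigma-\sigma_x)(x)=O(h^r)$. This proves (\ref{eq:goal}) in that case.

\paragraph{Step 2: growth outside the interval}
We claim that
\begin{equation}\label{eq:growth}
|u(x+t)-u(x)|\lesssim h^p(1+|t|/h)^b(1+|t|)^b\qquad(|x|\le1,\ t\in\mathbb R).
\end{equation}
For $p=1$ this is clear, since $u$ is constant on each side of $[-1,1]$.

Let $p<1$. Because $\sigma$ has mass zero, $u$ tends to $0$ at infinity, and
\[
\int_{-T}^Tu=\frac1{p+1}\int\left[(T-y)^{p+1}+(T+y)^{p+1}-2T^{p+1}\right]d\sigma(y)\to0\qquad(T\to\infty).
\]
So either $u\equiv0$, or $u$ takes both signs and attains a global maximum and a global minimum. For $c>0$, the substitution $s=c/v$ and direct integration give
\[
\int_0^\infty\frac{(c+s)^p+|c-s|^p-2c^p}{s^{p+2}}\,ds=\frac1c\int_0^\infty\left[(v+1)^p+|v-1|^p-2v^p\right]dv=0.
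\]
By Fubini's theorem, $\int_0^\infty[u(t+s)+u(t-s)-2u(t)]s^{-p-2}ds=0$ whenever $|t|>1$. A non-constant $u$ cannot have a global extremum at such a point. Hence $u(\mathbb R)=u([-1,1])$, which gives (\ref{eq:growth}).

Now let $p>1$, so that $p-1=2b>0$. Using principal branches, define
\[
G(z)=\int(z-y)^{2b}\,d\sigma(y),\qquad H(z)=\frac{G(z)}{(z-1)^b(z+1)^b}.
\]
On the two sides of $(-\infty,-1)$, the numerator and denominator carry the same phase $e^{\pm2\pi ib}$. So $H$ is analytic off $[-1,1]$. At infinity it tends to the mass of $\sigma$, which is zero. Its boundary values on $(-1,1)$ are
\[
H(x\pm i0)=(1-x^2)^{-b}\int|x-y|^{2b}e^{\mp i\pi b\sgn(x-y)}\,d\sigma(y),
\]
and therefore
\begin{equation}\label{eq:jump}
H(x+i0)-H(x-i0)=-\frac{2i\sin\pi b}{p}\,\frac{u'(x)}{(1-x^2)^b}.
\end{equation}

We next bound $G$ on the disc $|z-1|\le2h$. Apply Step 1 with $x=1$. The measure $\sigma-\sigma_1$ contributes $O(h^{p-1})$. The contribution of $\sigma_1$ is the analytic extension of $F'/p$, whose derivative of order $N-1$ is $O(h^{p-N})$ on the disc. By (\ref{eq:local}) and Taylor's formula, this contribution is also $O(h^{p-1})$. Thus
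\begin{equation}\label{eq:disc}
|G(z)|\lesssim h^{p-1}\qquad(|z-1|\le2h).
\end{equation}
It follows that $|H|\lesssim h^{p-1-b}$ on the circle $|z-1|=h$. Reflecting $\sigma$ replaces $H(z)$ by $H(-z)$, so the same bound holds on $|z+1|=h$.

For real $t\ge1+2h$, apply Cauchy's formula to the exterior of the contour formed by these two circles and the two sides of $[-1+h,1-h]$. By (\ref{eq:jump}),
\[
|H(t)|\lesssim\frac{h^{p-b}}{t-1}+\left|\int_{-1+h}^{1-h}u'(x)\,\frac{(1-x^2)^{-b}}{t-x}\,dx\right|.
\]
On the range of integration, the factor multiplying $u'$ has supremum and total variation $O(h^{-b}/(t-1))$. Integrate by parts, using the antiderivative $u-u(0)=O(h^p)$. The result is $|H(t)|\lesssim h^{p-b}/(t-1)$. Since $u'=pG$ on $[1,\infty)$,
\[
|u'(t)|\lesssim h^{p-b}(t-1)^{b-1}(t+1)^b\qquad(t\ge1+2h).
\]
Integrating this bound and (\ref{eq:disc}) gives
\[
|u(t)-u(1)|\lesssim h^p+h^{p-b}(t-1)^b(t+1)^b\qquad(t\ge1).
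\]
The symmetric estimate holds for $t\le-1$. Together with the oscillation bound on $[-1,1]$, these prove (\ref{eq:growth}).

\paragraph{Step 3: smooth test functions}
Let $\psi$ be smooth and compactly supported, and define $w$ by $\hat w=c_p^{-1}|\xi|^{p+1}\hat\psi$. Constants in this step may depend on $\psi$. We have $\int w=0$, and $|w(t)|\lesssim(1+|t|)^{-p-2}$ by (F2). Moreover,
\begin{equation}\label{eq:invert}
\psi(y)=\int|t-y|^pw(t)\,dt .
\end{equation}
To verify (\ref{eq:invert}), multiply both $\hat\psi$ and $\hat w$ by $1-\chi(\xi/\delta)$. The modified functions are Schwartz functions and satisfy (\ref{eq:invert}) by (F1). As $\delta\to0$, the change in $\psi$ tends to zero uniformly. The change in $w$ is $\psi*k_\delta$, where $k_\delta(t)=\delta^{p+2}k(\delta t)$ and $\hat k=c_p^{-1}|\xi|^{p+1}\chi$. By (F2), $\int(1+|t|)^p|k_\delta(t)|\,dt=O(\delta)$, so the identity passes to the limit.

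For $|x|\le1$ and $h\le s\le1$, equations (\ref{eq:invert}) and (\ref{eq:growth}) now give
\begin{align}
\left|\int\psi\Big(\frac{y-x}s\Big)d\sigma(y)\right|
&=s^{-p}\left|\int\left[u(x+st)-u(x)\right]w(t)\,dt\right|\nonumber\\
&\lesssim s^{-p}h^p(s/h)^b\int(1+|t|)^{2b-p-2}dt\ \lesssim\ (h/s)^m.\label{eq:scale}
\end{align}

\paragraph{Step 4: summing over scales}
If $r$ is even, apply (\ref{eq:scale}) with $\psi(y)=y^r\chi(y)$ and $s=1$. This gives $|K_r\sigma(x)|\lesssim h^m$, which is (\ref{eq:goal}).

Finally, suppose that neither $r$ nor $p-r$ is even. Let $\psi(y)=|y|^r(\chi(y)-\chi(2y))$, which is smooth. For $|y|\le2$, telescoping gives
\[
|y|^r=\sum_{k\ge0,\ 2^{-k}\ge h}2^{-kr}\psi(2^ky)+O(h^r).
\]
By (\ref{eq:scale}),
\[
|K_r\sigma(x)|\lesssim h^r+h^m\sum_{k\ge0,\ 2^{-k}\ge h}2^{k(m-r)}.
\]
This is $O(h^{\min\{r,m\}})$ if $r\ne m$, and $O(h^r\log(1/h))$ if $r=m$. Since $r\ne p$, the case $r=m$ means $r=a>1$. In that case neither $a$ nor $a-1=p-r$ is even, so $a$ is not an integer. This is the logarithmic case in the definition of $\omega$, and (\ref{eq:goal}) is proved.

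\subsection{Proof of Proposition \ref{prop:lower}}

Let $h=t^{1/p}$. It suffices to find a function $\sigma$ on an interval $J$ of length between $2$ and $4$ such that
\begin{equation}\label{eq:want}
\int\sigma=0,\qquad\int|\sigma|\lesssim1,\qquad\sup|\sigma|\lesssim1/h,\qquad\sup_J|K_p\sigma|\lesssim h^p,
\end{equation}
and $\sup_J|K_r\sigma|\gtrsim\omega(h^p)$. We can then map $J$ onto $[0,1]$ and multiply by a small constant. There is one construction for each of the three terms that can determine $\theta$. Fix a smooth symmetric probability density $\phi$ supported in $[-1,1]$, and let $\phi_h(y)=h^{-1}\phi(y/h)$.

\paragraph{The term $1$}
Take $\sigma(y)=h^py$ on $J=[-1,1]$. Then (\ref{eq:want}) holds and $K_r\sigma(-1)\gtrsim h^p$.

\paragraph{The term $r/p$}
Suppose $r$ is not even. Take $\sigma(y)=h^{-1}\phi^{(N)}(y/h)$ on $J=[-1,1]$, with an integer $N>p$. Then $K_p\sigma(x)=h^p(K_p\phi)^{(N)}(x/h)$. The function $(K_p\phi)^{(N)}$ is bounded, so (\ref{eq:want}) holds. Likewise $K_r\sigma(x)=h^r(K_r\phi)^{(N)}(x/h)$, and $(K_r\phi)^{(N)}$ is not identically zero by (F1). Hence $\sup_J|K_r\sigma|\gtrsim h^r$ for small $h$.

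\paragraph{The term $(p+1)/(2p)$}
Suppose $p>1$ and $p-r$ is not even. By (F3),
\[
T_\lambda=(1-y^2)_+^\lambda/\Gamma(\lambda+1)
\]
is an entire family of distributions supported in $[-1,1]$, and $T_\lambda'=-2yT_{\lambda-1}$. Put $\tau=T_{-a}'$. This distribution is invisible to $\ell_p$ queries inside the interval:
\begin{equation}\label{eq:null}
K_p\tau(x)=\frac{p\sqrt\pi}{\Gamma(1-p/2)}\,\sgn(x)\,(x^2-1)_+^{a-1}.
\end{equation}
Paired with a test function, both sides of (\ref{eq:null}) are analytic in $p$ for $\operatorname{Re}p>0$. So it is enough to check it for $0<p<1$, where
\[
K_p\tau(x)=\frac p{\Gamma(1-a)}\int_{-1}^1\sgn(x-y)|x-y|^{p-1}(1-y^2)^{-a}\,dy.
\]
For $|x|<1$, the substitution $v=(x-y)/(1-xy)$ turns the integral into
\[
(1-x^2)^{a-1}\int_{-1}^1\sgn(v)|v|^{p-1}(1-v^2)^{-a}\,dv=0.
\]
For $x>1$, the substitution $v=(1-xy)/(x-y)$ turns it into
\[
(x^2-1)^{a-1}\int_{-1}^1(1-v^2)^{-a}\,dv=(x^2-1)^{a-1}\,\frac{\sqrt\pi\,\Gamma(1-a)}{\Gamma(1-p/2)}.
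\]
Since $K_p\tau$ is odd, (\ref{eq:null}) follows.

By contrast, $K_r\tau$ does not vanish on $(-1,1)$. It is smooth near $0$, and its derivative at $0$ is the value at $\lambda=-a$ of $\langle T_\lambda'',|y|^r\rangle$. This pairing is defined and entire in $\lambda$, because $T_\lambda$ is smooth near $0$ and $|y|^r$ is smooth elsewhere. For large $\lambda$, integration by parts gives
\[
\langle T_\lambda'',|y|^r\rangle=2r\int T_{\lambda-1}(y)|y|^r\,dy=\frac{2r\,\Gamma(\frac{r+1}2)}{\Gamma(\lambda+\frac{r+1}2)}.
\]
At $\lambda=-a$ this is a non-zero multiple of $1/\Gamma(\frac{r-p}2)$. It does not vanish, because $p-r\notin\{0,2,4,\ldots\}$.

We now smooth $\tau$. Near $y=1$, it is a smooth function times $(1-y)_+^{-a-1}/\Gamma(-a)$. By homogeneity,
\begin{equation}\label{eq:homog}
\big\langle\tau,\varphi((1-y)/h)\big\rangle=O(h^{-a}),
\end{equation}
uniformly over test functions $\varphi$ with a common compact support and common bounds on their derivatives. The same holds at $y=-1$. On $(-1,1)$, $\tau$ is the function
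\begin{equation}\label{eq:inside}
\tau(y)=-2y(1-y^2)^{-a-1}/\Gamma(-a).
\end{equation}
Using (\ref{eq:homog}) within $2h$ of $\pm1$ and (\ref{eq:inside}) elsewhere, we obtain
\[
|\tau*\phi_h(y)|\lesssim\big(h+\big|1-|y|\big|\big)^{-a-1}.
\]

Let $\sigma=h^a\,\tau*\phi_h$ and $J=[-1-h,1+h]$. This function is odd, so the first three conditions in (\ref{eq:want}) hold. By (\ref{eq:null}), on $J$ we have
\[
|K_p\sigma|=h^a|(K_p\tau)*\phi_h|\lesssim h^{2a-1}=h^p,
\]
which is the fourth. As $h\to0$, $h^{-a}K_r\sigma=(K_r\tau)*\phi_h$ converges as a distribution to $K_r\tau$, which is non-zero on $(-1,1)$. Hence $\sup_J|K_r\sigma|\gtrsim h^a$ for small $h$.

\paragraph{The logarithm}
Suppose finally that $r=a>1$ is not an integer, and keep the last choice of $\sigma$. Then $h^{-a}K_r\sigma(1)=\langle\tau,g\rangle$, where
\[
g(y)=K_a\phi_h(1-y)=h^a(K_a\phi)\big((1-y)/h\big).
\]
The function $K_a\phi$ is smooth, and $g(y)\ge|1-y|^a$ by Jensen's inequality. Let $\chi_1(y)=\chi((1-y)/h)$ and $\chi_2(y)=\chi(8(1-y))$, so that $\chi_1\le\chi_2$ for $h\le1/16$. Split $g$ as
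\[
g=g\chi_1+g(1-\chi_2)+g(\chi_2-\chi_1).
\]
The first part contributes $O(1)$ to $\langle\tau,g\rangle$, by (\ref{eq:homog}). The second also contributes $O(1)$, because each of its derivatives is bounded on $[-2,2]$ uniformly in $h$. The third part is non-negative, and its support meets $[-1,1]$ only in $[1/2,1-2h]$. There $\tau$ is given by (\ref{eq:inside}) and has constant sign, with $1/\Gamma(-a)\ne0$. The third contribution is therefore, in absolute value, at least a constant multiple of
\[
\int_{3/4}^{1-4h}\frac{dy}{1-y}=\log\frac1{16h}.
\]
Thus $|K_r\sigma(1)|\gtrsim h^a\log(1/h)\gtrsim\omega(h^p)$ for small $h$, which completes the proof.

\end{document}
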